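# Polynomial Proximity Theorems from Edge Directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The distance between integer and real minimizers of a convex function is usually bounded through subdeterminants, circuits or an exchange axiom. We show that the directions of the edges suffice. Consider a polyhedral convex function on $\mathbf R^n$ whose effective domain is bounded and contains an integer point, and whose edges are parallel to integer vectors of $\ell_\infty$-norm at most $\Delta$. Every integer minimizer lies within $O(n^6\Delta\log(2n)\log(2n\Delta))$ of a real minimizer. For each such function, the least valid $\Delta$ is a lower bound on the worst distance over its shifts, dilations and linear perturbations. As a consequence, integrally-convex functions have a polynomial proximity theorem, provided that the point is optimal for the scaled function in a neighborhood of polynomial radius. We also show that, on bounded domains, scaling and taking integer hulls enlarge edge directions only polynomially.

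## 1 Introduction

Scaling algorithms minimize a function $f:\mathbf Z^n\to\mathbf R\cup\{+\infty\}$ on a coarse lattice $x+\alpha\mathbf Z^n$ and then search near the point found. A proximity theorem tells how far this search must go. The distance is $O(n\alpha)$ for L-convex and M-convex functions. Murota and Tamura [14] proved the bounds $O(n\alpha)$ for essentially bounded L$_2$-convex functions and $O(n^2\alpha)$ for M$_2$-convex functions, under suitable local optimality conditions.

All these classes consist of integrally-convex functions in the sense of Favati and Tardella [8]. For that class, Murota and Tamura announced the bound $n!(\alpha-1)$ and asked for a better one. Moriguchi, Murota, Tamura and Tardella [13] proved $\frac{(n+1)!}{2^{n-1}}(\alpha-1)$; see also the survey [15]. To our knowledge, no polynomial bound has been available even for a global minimizer of the scaled function.

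A parallel theory compares an integer program with its continuous relaxation. Cook, Gerards, Schrijver and Tardos [5] bounded the distance by $n$ times the largest subdeterminant of the constraint matrix. Their theorem was extended to separable convex objectives [9], expressed through circuits [7], and sharpened in several directions [1, 4, 6]. These bounds depend on the constraint matrix. Its circuits are the edge directions that occur for *some* right-hand side, and they can be exponentially longer than the edge directions of the polytope actually given.

This paper shows that the actual edges govern proximity. Put

$$R(n,\Delta)=\lceil C\,n^6\Delta\log(2n)\log(2n\Delta)\rceil , \tag{1.1}$$

where $C$ is a sufficiently large absolute constant and logarithms are to base 2. We prove the following.

- Let $F$ be a polyhedral convex function whose effective domain is bounded and contains an integer point. If its edges are parallel to integer vectors of $\ell_\infty$-norm at most $\Delta$, then every integer minimizer is within $R(n,\Delta)$ of a real minimizer.

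- Let $f$ be integrally-convex and $R=R(n,1)$. If $x^\alpha\in\operatorname{dom}f$ satisfies $f(x^\alpha)\le f(x^\alpha+\alpha z)$ for all $z\in\mathbf Z^n$ with $\|z\|_\infty\le R+1$, then some $x^*\in\arg\min f$ satisfies
$$\|x^*-x^\alpha\|_\infty\le 2R\,(\alpha-1).$$

- If $f$ is integrally-convex with bounded effective domain, the convex closure of any scaling of $f$ has integer edge directions of $\ell_\infty$-norm at most $2R(n,1)$, whatever the scaling factor.

The second statement applies, in particular, to every minimizer of the scaled function. Its hypothesis is stronger than that of [13, 14], where only $\|z\|_\infty\le1$ is tested; see Remark 2.6.

The argument of [5] decomposes the difference of two solutions conformally into circuits, which cannot be done with edge directions alone. We instead confine the problem to successively smaller lattice subspaces and show that the real minimizer moves little each time.

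Several ingredients are classical. The descent through lattice subspaces is in the spirit of Lenstra [11], and we use the rounding of Babai [2], the regions of Macbeath [12] and a transference theorem of Banaszczyk [3]. Measuring a monotone path by an integral objective is familiar from diameter bounds [10]. Minkowski's theorem was applied to proximity in [1, 4].

Section 2 gives the definitions and theorems, with examples showing their limits. Section 3 contains the proofs.

## 2 Definitions and Proximity Theorems

Throughout, $\|\cdot\|$ is the $\ell_\infty$-norm, $\Delta$ and $\alpha$ are positive integers, and $\chi_S$ is the characteristic vector of $S\subseteq\{1,\dots,n\}$. We write $F[-p](x)=F(x)-\langle p,x\rangle$.

### 2.1 Polyhedral Convex Functions

Let $F:\mathbf R^n\to\mathbf R\cup\{+\infty\}$ be a polyhedral convex function. A *cell* of $F$ is a nonempty set of the form $\arg\min F[-p]$, and an *edge* is a one-dimensional cell. There are finitely many cells, and nonempty faces of cells are cells. If $\operatorname{dom}F$ is bounded, then for all $p,q$ and all sufficiently small $\varepsilon>0$,

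$$\arg\min F[-p-\varepsilon q]=\arg\max\{\langle q,x\rangle\mid x\in\arg\min F[-p]\}. \tag{2.1}$$

We say that $F$ has *edge norm at most* $\Delta$ if every edge is parallel to a nonzero $d\in\mathbf Z^n$ with $\|d\|\le\Delta$. For polytopes, the $\ell_1$-version of this quantity is the edge complexity of Onn and Rozenblit [16]. An *integer minimizer* of $F$ is a minimizer of its restriction to $\mathbf Z^n$.

The next theorem is our main result. It makes no rationality assumption on the vertices or values of $F$.

**Theorem 2.1 (Edge-proximity theorem).** *Let $F$ be a polyhedral convex function of edge norm at most $\Delta$. Assume that $\operatorname{dom}F$ is bounded and contains an integer point.*

(a) *For every integer minimizer $z$, there exists $x\in\arg\min F$ with $\|x-z\|\le R(n,\Delta)$.*

(b) *For every vertex $x$ of $\arg\min F$, there exists an integer minimizer $z$ with $\|x-z\|\le R(n,\Delta)$.*

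**Remark 2.2.** If $F$ is linear on a polytope $P$ and $+\infty$ elsewhere, its edges are those of $P$. Theorem 2.1 then compares an integer linear program with its linear relaxation. The bound is polynomial in $n$ for every translate of a Minkowski sum of dilated 0/1-polytopes.

Bounds based on the constraint matrix can be exponential for such polytopes. Take $P=\sum_S[0,\lambda_S]\chi_S$ with all $\lambda_S>0$. Every hyperplane spanned by 0/1-vectors is parallel to a facet of $P$. The hyperplanes $x_1=x_2$ and $x_{i+2}=x_{i+1}+x_i$ $(1\le i\le n-2)$ are of this kind, and they meet in the line through $(1,1,2,3,5,\dots)$. Hence every integer matrix describing $P$ has a circuit entry, and a subdeterminant of order $n-1$, at least as large in absolute value as the $n$th Fibonacci number.

**Remark 2.3.** The edge norm is the correct parameter for each individual function. Let $F$ have bounded effective domain and an edge parallel to a primitive integer vector $d$, and let $0<\theta<1$. Write that edge as $[b,b+\lambda\theta d]$ with $\lambda>0$. After a linear function is subtracted, $x\mapsto F(b+\lambda x)$ has $[\mathbf 0,\theta d]$ as its set of minimizers. Subtract also $\varepsilon\langle d,x\rangle$ for a small $\varepsilon>0$. Then $\theta d$ is the unique minimizer and $\mathbf 0$ is the unique integer minimizer.

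These operations preserve edge directions. Thus, if $\Delta$ is the least valid edge norm of $F$, the supremum of the proximity distance over all shifts, dilations and linear perturbations of $F$ lies between $\Delta$ and $R(n,\Delta)$.

**Remark 2.4.** A factor of order $n$ is also needed. Let $e_i$ be the unit vectors, and put $d_1=e_1$ and $d_i=\Delta e_1+e_i$ for $i\ge2$. These vectors form a basis of $\mathbf Z^n$. For $0<\theta<1$, the only integer point of $\sum_i[0,\theta]d_i$ is therefore $\mathbf 0$, while the maximum of $x_1$ is $\theta((n-1)\Delta+1)$. We do not expect the exponent 6 in (1.1) to be optimal.

### 2.2 Integrally-Convex Functions

For $x\in\mathbf R^n$, let $N(x)=\{y\in\mathbf Z^n\mid\lfloor x\rfloor\le y\le\lceil x\rceil\}$. The *local convex extension* $\tilde f(x)$ of $f:\mathbf Z^n\to\mathbf R\cup\{+\infty\}$ is the minimum of $\sum_y\lambda_yf(y)$ over the representations of $x$ as a convex combination $\sum_y\lambda_yy$ of points of $N(x)$. The function $f$ is *integrally-convex* if $\tilde f$ is convex [8].

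**Theorem 2.5 (Polynomial proximity theorem for integral-convexity).** *Let $f:\mathbf Z^n\to\mathbf R\cup\{+\infty\}$ be integrally-convex and let $R=R(n,1)$. If $x^\alpha\in\operatorname{dom}f$ satisfies*

$$f(x^\alpha)\le f(x^\alpha+\alpha z)\qquad(\forall z\in\mathbf Z^n,\ \|z\|\le R+1),$$

*then $\arg\min f\ne\emptyset$, and some $x^*\in\arg\min f$ satisfies $\|x^*-x^\alpha\|\le 2R(\alpha-1)$.*

The effective domain need not be bounded here. The hypothesis holds, for instance, when $x^\alpha$ minimizes $f$ subject to any system of congruences modulo $\alpha$.

**Remark 2.6.** We make no claim about the property formulated in [14], in which only $\|z\|\le1$ is tested. The edge norm alone cannot give a polynomial bound under that hypothesis. For $0<\theta<1$, let $F(x)=-x_1$ on $P=\sum_{S\ni1}[0,\theta]\chi_S$. A nonzero $\{0,\pm1\}$-vector in $P$ would have $x_1=1$, and so would be a convex combination of the vectors $\chi_S$ with coefficients at most $\theta$. This is impossible for a vertex of the unit cube. Thus $\mathbf 0$ is optimal in the neighborhood of radius one, although every minimizer of $F$ has $x_1=\theta2^{n-1}$.

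### 2.3 Integer Hulls and Scaled Functions

Scaling does not preserve integral convexity when $n\ge3$ [13]. The following theorem shows that short edge directions do survive. Let $F_{\mathbf Z}$ denote the convex closure of the restriction of $F$ to $\mathbf Z^n$. For the indicator function of a polytope, this is the indicator function of its integer hull.

**Theorem 2.7.** *Under the assumptions of Theorem 2.1, every edge of $F_{\mathbf Z}$ either has $\ell_\infty$-length at most $2R(n,\Delta)$ or is parallel to an edge of $F$. Hence $F_{\mathbf Z}$ has edge norm at most $2R(n,\Delta)$.*

*In particular, let $f$ be integrally-convex with bounded effective domain, and let $x\in\operatorname{dom}f$. For every $\alpha$, the convex closure of $z\mapsto f(x+\alpha z)$ has edge norm at most $2R(n,1)$.*

## 3 Proofs

An integer vector $d$ with $\|d\|\le\Delta$ will be called *short*. We use standard facts on polyhedral convex functions from [17]. All the theorems are derived from the following local statement, which is proved in Subsections 3.3–3.5.

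**Proposition 3.1.** *Let $R=R(n,\Delta)$, and let $G:\mathbf R^n\to\mathbf R$ be a finite-valued polyhedral convex function such that*

**(T)** *at each point of each cell, the cone of feasible directions of that cell is generated by short vectors.*

*If $G(\mathbf 0)<G(z)$ for every nonzero $z\in\mathbf Z^n$ with $\|z\|\le2R$, then $G$ has a minimizer $x$ with $\|x\|\le R$.*

### 3.1 Proof of Theorem 2.1

Suppose first that $F$ has a unique minimizer and a unique integer minimizer. After an integral translation, the latter is $\mathbf 0$. For $\kappa>0$, put

$$G(x)=\min_y\{F(y)+\kappa\|x-y\|_1\}.$$

This is a finite-valued polyhedral convex function with the same minimizer as $F$. We have $G\le F$, and $G$ converges pointwise to $F$ as $\kappa\to\infty$. For large $\kappa$, therefore, $G(z)>F(\mathbf 0)\ge G(\mathbf 0)$ for the finitely many nonzero integer vectors $z$ with $\|z\|\le2R$.

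Each cell of $G$ is the Minkowski sum of a cell of $F$ and a cone generated by signed unit vectors. The cones of feasible directions of a polytope are generated by its edge directions, and such cones add under Minkowski sums. Hence (T) holds, and Proposition 3.1 shows that the minimizer of $F$ has norm at most $R$.

In general, let $Y=\arg\min F$, and let $I$ be the convex hull of the integer minimizers. Suppose that $\langle t,\cdot\rangle$ has a unique maximizer $x(t)$ on $Y$ and a unique maximizer $z(t)$ on $I$. For small $\varepsilon>0$, these are the unique minimizer and the unique integer minimizer of $F[-\varepsilon t]$, which has the same edges as $F$. Hence

$$\|x(t)-z(t)\|\le R. \tag{3.1}$$

Every vertex of $Y$ occurs as some $x(t)$, which proves (b). Every vertex of $I$ occurs as some $z(t)$. The points within distance $R$ of $Y$ form a convex set, so (a) follows. ∎

### 3.2 Proofs of Theorems 2.5 and 2.7

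Let $f$ be integrally-convex, and let $Q$ be a bounded box with integer corners that meets $\operatorname{dom}f$. The restriction $\tilde f_Q$ of $\tilde f$ to $Q$ is the convex closure of finitely many values of $f$, so it is polyhedral. By the definition of $\tilde f$, each point $x$ of a cell is a convex combination of points of $N(x)$ in the same cell. Applied to a nonintegral point of an edge, this shows that $\tilde f_Q$ has edge norm at most 1.

**Proof of Theorem 2.5.** If $\alpha=1$, then $x^\alpha$ is a local minimizer of the convex function $\tilde f$, and we take $x^*=x^\alpha$.

Let $\alpha\ge2$, and put $Q=x^\alpha+\alpha[-R-1,R+1]^n$. The function $F(y)=\tilde f_Q(x^\alpha+\alpha y)$ has edge norm at most 1, and $\mathbf 0$ is an integer minimizer. By Theorem 2.1(a), $\tilde f_Q$ has a minimizer $x$ with $\|x-x^\alpha\|\le R\alpha$. Some $x^*\in N(x)$ also minimizes $\tilde f_Q$. Since $R\alpha$ is an integer,

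$$\|x^*-x^\alpha\|\le R\alpha\le2R(\alpha-1).$$

The point $x^*$ is interior to $Q$, so it minimizes $\tilde f$, and hence $f$. ∎

**Proof of Theorem 2.7.** An edge $[z,z']$ of $F_{\mathbf Z}$ is the convex hull of the integer minimizers of some $F[-p]$. We may assume $p=\mathbf 0$. Suppose that $\|z-z'\|>2R(n,\Delta)$.

Choose $t_0$ orthogonal to $z-z'$ but not orthogonal to any edge of $F$ having a different direction. The face $Y_0$ of $\arg\min F$ on which $\langle t_0,\cdot\rangle$ is maximized is a vertex or an edge parallel to $z-z'$. Apply (3.1) to $t=t_0\pm\varepsilon(z-z')$ with $\varepsilon>0$ small. It shows that $Y_0$ has a vertex within $R(n,\Delta)$ of $z$ and a vertex within $R(n,\Delta)$ of $z'$. These vertices are distinct, so $Y_0$ is an edge.

The last assertion follows by taking $F(y)=\tilde f(x+\alpha y)$. ∎

### 3.3 Proof of Proposition 3.1

We need one result from the geometry of numbers.

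**Theorem 3.2 (Transference theorem, [3]).** *There is an absolute constant $c_0$ with the following property. Let $\Gamma$ be a full-rank lattice in an $r$-dimensional Euclidean space $E$, and let $K\subset E$ be an origin-symmetric convex body containing no nonzero point of $\Gamma$. For every $p\in E$, the dual lattice $\Gamma^*$ contains a vector $q$ with*

$$\max_{v\in K}\langle p-q,v\rangle\le c_0\,r\log(2r).$$

Put $\rho=2R$ and $B=[-\rho,\rho]^n$, and define

$$\mu=2c_0n^2\log(2n),\qquad A=308(n+1)^2\mu\Delta,\qquad L=(n\rho)^{n+1},$$

$$\nu=\lceil\log L\rceil,\qquad D=4A\nu+2.$$

We have $nD=O(n^6\Delta\log(2n)\log(2nR))$. By (1.1), $\log(2nR)=O((1+\log C)\log(2n\Delta))$. Both implied constants are independent of $C$. We may therefore fix $C$ so large that

$$A\le nD<R\qquad\text{and}\qquad\Delta\le\rho. \tag{3.2}$$

Normalize $G(\mathbf 0)=0$. Let $g$ be equal to $G$ on $B$ and to $+\infty$ outside, and write $X(p)=\arg\min g[-p]$. If $X(p)$ contains an interior point of $B$, it is the intersection of $B$ with a cell of $G$. Thus (T) holds for $g$ at all interior points of $B$.

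We may also assume the following genericity condition.

**(G)** *If $W$ is a rational subspace and $p\in W^\perp$, no two distinct points of $X(p)$ differ by a vector of $W$.*

To justify this, consider each cell of $g$ and each rational $W$ for which the cell contains distinct points $x,x'$ with $x-x'\in W$, and fix one such pair. Choose $t$ outside the countably many hyperplanes $\langle t,x-x'\rangle=g(x)-g(x')$. Then $g[-t]$ satisfies (G). For small $t$, the function $G[-t]$ still satisfies the hypotheses of Proposition 3.1. The conclusion for $G$ follows from that for $G[-t]$ by letting $t\to\mathbf 0$ and using compactness.

By linear programming duality, all minimizers of $g$ on a translate of $W$ that meets $B$ lie in a common cell $X(p)$ with $p\in W^\perp$. For rational $W$, condition (G) therefore makes the minimizer unique. Let $x_W$ be the minimizer on $W$ itself, and put

$$\gamma(W)=-g(x_W)\ge0,$$

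$$T(W)=\{v\in\mathbf R^n\mid g(c+v)+g(c-v)\le\gamma(W)\text{ for some }c\in W\}.$$

The set $T(W)$ is compact, convex, origin-symmetric and contained in $B$. It contains a neighborhood of $\mathbf 0$ if $\gamma(W)>0$. If $U\subseteq W$, then $\gamma(U)\le\gamma(W)$, and hence $T(U)\subseteq T(W)$.

We write $\operatorname{vol}(z_1,\dots,z_m)$ for the $m$-dimensional Euclidean volume of the parallelepiped spanned by $z_1,\dots,z_m$, with value 1 when $m=0$.

**Lemma 3.3.** *There are rational subspaces $\mathbf R^n=W_0\supsetneq W_1\supsetneq\cdots\supsetneq W_k$ with $\gamma(W_k)=0$ such that, for each $j<k$, we have $\gamma(W_j)>0$ and:*

(a) *every integer vector in $W_{j+1}+\frac1{2n}T(W_j)$ belongs to $W_{j+1}$;*

(b) *$W_{j+1}$ has a linear basis of integer vectors $z_1,\dots,z_m$ with $\operatorname{vol}(z_1,\dots,z_m)\le(\sqrt n\rho)^m$.*

**Lemma 3.4.** *For such a chain and $j<k$, if $\|x_{W_{j+1}}\|+D<R$, then $\|x_{W_j}-x_{W_{j+1}}\|\le D$.*

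These lemmas are proved in the next two subsections. Since $\gamma(W_k)=0$, uniqueness gives $x_{W_k}=\mathbf 0$. We have $k\le n$, so Lemma 3.4 and (3.2) give $\|x_{W_{k-i}}\|\le iD$ by induction on $i$. In particular, $\|x_{W_0}\|<R$. This point minimizes $G$ on $B$ and is interior to $B$, so it minimizes $G$ on $\mathbf R^n$. ∎

### 3.4 Proof of Lemma 3.3

Suppose that $W=W_j$ has been constructed and that $\gamma=\gamma(W)>0$. Start with $U_0=\{\mathbf 0\}$. As long as there is an integer vector

$$z_i\in\Bigl(U_{i-1}+\tfrac1{2n}T(W)\Bigr)\setminus U_{i-1},$$

put $U_i=U_{i-1}+\mathbf Rz_i$, and fix $v_i\in T(W)$ with $z_i-v_i/(2n)\in U_{i-1}$. Let $W_{j+1}=U_m$ be the last subspace obtained.

Then (a) holds by the stopping rule. The vectors $z_i$ and the vectors $v_i/(2n)$ span parallelepipeds of equal volume, so (b) follows from $v_i\in B$.

We next show $U_i\subseteq W$ by induction on $i$. This is trivial if $j=0$. If $j\ge1$ and $U_{i-1}\subseteq W_j$, the inclusion $T(W_j)\subseteq T(W_{j-1})$ gives $z_i\in W_j+\frac1{2n}T(W_{j-1})$. Hence $z_i\in W_j$ by (a) for $j-1$.

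It remains to show $U_m\ne W$, which also guarantees termination. Suppose that $U_m=W$. Then $m\ge1$ because $\gamma>0$, and every $v_i$ lies in $W$. Choose $c_i\in W$ with $g(c_i+v_i)+g(c_i-v_i)\le\gamma$. Both points $c_i\pm v_i$ lie in $W$, where $g\ge-\gamma$. Therefore

$$g(c_i+\theta v_i)\le2\gamma\qquad(|\theta|\le1). \tag{3.19}$$

Put $c=\frac34x_W+\frac1{4m}\sum_ic_i\in W$. Successively subtract from $c$ the nearest integer multiples of $z_m,z_{m-1},\dots,z_1$, measured in the coordinates of the basis $v_1/(2n),\dots,v_m/(2n)$. This yields an integer vector

$$z=c+\sum_{i=1}^m\theta_i\frac{v_i}{2n}=\frac34x_W+\frac1{4m}\sum_{i=1}^m\Bigl(c_i+\frac{2m\theta_i}{n}v_i\Bigr),\qquad|\theta_i|\le\tfrac12.$$

Since $m\le n$, convexity and the preceding bound on $g$ give $g(z)\le-\frac34\gamma+\frac12\gamma<0$. Thus $z$ is an integer point of $B$ with $G(z)<G(\mathbf 0)$, contrary to the hypothesis. ∎

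### 3.5 Proof of Lemma 3.4

We first bound the movement of a minimizer under a linear perturbation in an integral direction.

**Proposition 3.5.** *Let $q\in\mathbf Z^n$, $\sigma>0$ and $x\in X(p)$. Assume that $\langle q,x'-x\rangle\le\ell$ for all $x'\in X(p+\sigma q)$, and that $\|x\|+\Delta\ell<\rho$. Then some $x'\in X(p+\sigma q)$ satisfies $\|x'-x\|\le\Delta\ell$.*

**Proof.** Consider the pairs $(s,x')$ with

$$0\le s\le\sigma,\qquad x'\in X(p+sq),\qquad\|x'-x\|\le\Delta\langle q,x'-x\rangle.$$

They form a compact set containing $(0,x)$. Choose a pair maximizing $s+\langle q,x'\rangle$.

If $s<\sigma$ and $x''\in X(p+\sigma q)$, adding the two optimality inequalities gives $\langle q,x'\rangle\le\langle q,x''\rangle$. Thus $\langle q,x'-x\rangle\le\ell$ whether or not $s=\sigma$. It follows that $\|x'-x\|\le\Delta\ell$ and that $x'$ is interior to $B$.

Suppose that $x'$ does not maximize $\langle q,\cdot\rangle$ on $X(p+sq)$. By (T), there is a short feasible direction $d$ with $\langle q,d\rangle>0$. By integrality, $\langle q,d\rangle\ge1$, and hence $\|d\|\le\Delta\langle q,d\rangle$. Then $(s,x'+\varepsilon d)$ is a better pair for small $\varepsilon>0$, a contradiction.

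So $x'$ is a maximizer. If $s<\sigma$, then (2.1) allows us to increase $s$ while keeping $x'$. Therefore $s=\sigma$. ∎

For the rest of the proof, fix $j<k$ and write

$$W=W_j,\qquad U=W_{j+1},\qquad\gamma=\gamma(W),\qquad T=T(W).$$

Let $E=U^\perp$ and $r=\dim E\ge1$, and let $\pi$ be the orthogonal projection onto $E$. For $y\in\pi B$, let $\xi(y)$ be the unique minimizer of $g$ on $y+U$, and put $\phi(y)=g(\xi(y))$. Outside $\pi B$, put $\phi=+\infty$. Then $\phi$ is a polyhedral convex function on $E$, and

$$X(p)=\xi(\arg\min\phi[-p])\qquad(p\in E). \tag{3.3}$$

The lattice $\Lambda=\mathbf Z^n\cap E$ is dual to $\pi\mathbf Z^n$. By Lemma 3.3(a), the body $\frac1{2n}\pi T$ contains no nonzero point of $\pi\mathbf Z^n$. Theorem 3.2 therefore gives

$$\text{for every }p\in E\text{ there is }q\in\Lambda\text{ with }\max_{v\in\pi T}\langle p-q,v\rangle\le\mu. \tag{3.4}$$

For an interior point $y_0$ of $\pi B$, define

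$$M(y_0)=\{v\in E\mid\phi(y_0+v)+\phi(y_0-v)\le2\phi(y_0)+\gamma\}.$$

This is an origin-symmetric convex body in $E$. In the next two propositions, $|\cdot|$ is the norm with unit ball $M(y_0)$, $|\cdot|^*$ is its dual norm, and

$$\beta=\frac{\gamma}{2(r+1)}.$$

**Proposition 3.6.** *There exists $p_0\in E$ such that $\psi(v)=\phi(y_0+v)-\phi(y_0)-\langle p_0,v\rangle$ satisfies*

$$\psi(v)\ge2\beta|v|-\gamma\qquad(v\in E). \tag{3.5}$$

**Proof.** Put $\psi_0(v)=\phi(y_0+v)-\phi(y_0)$. The function $\psi_0(u)+\psi_0(-u)$ is convex and nonnegative, vanishes at $\mathbf 0$, and exceeds $\gamma$ when $|u|>1$. Hence

$$\psi_0(u)+\psi_0(-u)\ge\gamma(|u|-1)\qquad(u\in E).$$

Let $\mathbf 0=\sum_{i=0}^r\lambda_iv_i$ be a convex combination of points of $\operatorname{dom}\psi_0$, numbered so that $u=\lambda_0v_0$ is a term of largest norm. By convexity and $\psi_0(\mathbf 0)=0$,

$$\psi_0(u)\le\lambda_0\psi_0(v_0),\qquad\psi_0(-u)\le\sum_{i=1}^r\lambda_i\psi_0(v_i).$$

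Since $|u|\ge\frac1{r+1}\sum_i\lambda_i|v_i|$, we obtain

$$\sum_{i=0}^r\lambda_i\bigl(\psi_0(v_i)-2\beta|v_i|+\gamma\bigr)\ge0.$$

By Carathéodory's theorem for functions [17, Corollary 17.1.5], the greatest convex minorant of $\psi_0-2\beta|\cdot|+\gamma$ is nonnegative at $\mathbf 0$. This minorant is finite near $\mathbf 0$. Any subgradient of it at $\mathbf 0$ serves as $p_0$. ∎

The next proposition is the main step. It connects the dual solutions for all points of $y_0+\frac12M(y_0)$ to one common vector by a few moves in integral directions.

**Proposition 3.7.** *Assume $M(y_0)\subseteq\pi T$. There is a point $a\in\mathbf R^n$ such that $\|\xi(y)-a\|\le A$ whenever $y\in y_0+\frac12M(y_0)$ and $\|\xi(y)\|\le R$.*

**Proof.** Take $p_0$ and $\psi$ from Proposition 3.6. If $|p|^*\le\beta$ and $v$ minimizes $\psi[-p]$, then $\beta|v|-\gamma\le\psi(v)-\langle p,v\rangle\le0$. By (3.3), for $p\in E$,

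$$|p|^*\le\beta,\quad x\in X(p_0+p)\quad\Longrightarrow\quad|\pi x-y_0|\le2(r+1). \tag{3.6}$$

For almost every $p\in E$, the function $\psi[-p]$ has a unique minimizer. Choose such a vector $\hat p$ with $|\hat p|^*\le\beta/2$, and write $X(p_0+\hat p)=\{a\}$.

Let $y=y_0+v$ be as in the statement, and take a subgradient $p\in E$ of $\psi$ at $v$. Then $\xi(y)\in X(p_0+p)$. By (3.5), $\psi\ge-\gamma$ everywhere. The definition of $M(y_0)$ then gives $\psi\le2\gamma$ on $M(y_0)$. For $|u|\le\frac12$ we obtain $\langle p,u\rangle\le\psi(v+u)-\psi(v)\le3\gamma$. Hence

$$|p|^*\le6\gamma=12(r+1)\beta.$$

By (3.4) and $M(y_0)\subseteq\pi T$, every point of $E$ is within $|\cdot|^*$-distance $\mu$ of $\Lambda$. This implies

$$\{w\in E\mid|w|^*\le\mu\}\subseteq\operatorname{conv}\{q\in\Lambda\mid|q|^*\le3\mu\}. \tag{3.7}$$

Indeed, given $u\in E$, choose $w$ with $|w|^*=2\mu$ and $\langle w,u\rangle=2\mu|u|$. A lattice vector $q$ within distance $\mu$ of $w$ has $|q|^*\le3\mu$ and $\langle q,u\rangle\ge\mu|u|$. Comparing support functions gives (3.7).

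Put $\sigma=\beta/(6\mu)$, and choose $q_0\in\Lambda$ within distance $\mu$ of $(\hat p-p)/\sigma$. Then

$$|q_0|^*\le\mu+6\mu\bigl(12(r+1)+\tfrac12\bigr)\le74(r+1)\mu.$$

The vector $p_1=p+\sigma q_0$ satisfies $|\hat p-p_1|^*\le\sigma\mu$. By (3.7) and Carathéodory's theorem,

$$\hat p-p_1=\sum_{i=1}^{r+1}\sigma_iq_i,\qquad q_i\in\Lambda,\quad|q_i|^*\le3\mu,\quad\sigma_i\ge0,\quad\sum_{i=1}^{r+1}\sigma_i=\sigma.$$

Define $p_{i+1}=p_i+\sigma_iq_i$, so that $p_{r+2}=\hat p$. For $1\le i\le r+2$ we have $|p_i-\hat p|^*\le3\sigma\mu=\beta/2$, and hence $|p_i|^*\le\beta$.

Starting from $\xi(y)$, apply Proposition 3.5 successively along

$$p_0+p,\quad p_0+p_1,\quad\dots,\quad p_0+p_{r+2},$$

omitting steps with $\sigma_i=0$. The starting point satisfies $|\pi\xi(y)-y_0|\le\frac12$, and (3.6) applies to all subsequent cells. In the step with direction $q_i$ we may therefore take $\ell=4(r+1)|q_i|^*$. The sum of the bounds $\Delta\ell$ is at most

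$$4(r+1)\Delta\bigl(74(r+1)\mu+3(r+1)\mu\bigr)\le A.$$

Since $\|\xi(y)\|+A<2R=\rho$, the remaining hypothesis of Proposition 3.5 holds at every step. The last point reached is $a$. ∎

**Proof of Lemma 3.4.** For $0\le s\le1$, put

$$\eta(s)=\xi(s\,\pi x_W),\qquad h(s)=\phi(s\,\pi x_W).$$

Then $\eta(s)\in sx_W+U\subseteq W$, with $\eta(0)=x_U$ and $\eta(1)=x_W$. The function $h$ is convex, $h(0)\le0$, and $h(1)=-\gamma$ is its minimum. Thus $h$ is nonincreasing with values in $[-\gamma,0]$.

We bound the movement of $\eta$ in two ways. The first is crude and is used only near $s=0$ and $s=1$.

*Claim 1: The path $\eta$ is continuous and piecewise affine. Its speed is at most $L$ while it is interior to $B$.*

The closed intervals $\{s\in[0,1]\mid s\,\pi x_W\in\pi X(p)\}$, for $p\in E$, are finite in number and cover $[0,1]$. By (G), $\pi$ is injective on $X(p)$, so $\eta$ is affine on each of these intervals.

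Consider a nondegenerate interval on which $\eta$ meets the interior of $B$. By (T), the linear space parallel to $X(p)$ has a basis of short vectors $d_1,\dots,d_l$. By (G), this space meets $U$ only in $\mathbf 0$. Write the velocity as $\eta'=\sum_i\lambda_id_i$. Since $x_W-\eta'\in U$, Cramer's rule with the basis of Lemma 3.3(b) gives

$$|\lambda_i|=\frac{\operatorname{vol}(z_1,\dots,z_m,d_1,\dots,d_{i-1},x_W,d_{i+1},\dots,d_l)}{\operatorname{vol}(z_1,\dots,z_m,d_1,\dots,d_l)}.$$

The denominator is the square root of a positive integer. The numerator is at most $(\sqrt n\rho)^{m+l}\le(\sqrt n\rho)^n$. Hence $\|\eta'\|\le n\Delta(\sqrt n\rho)^n\le L$.

*Claim 2: Let $0<s<1$ and $\delta=\min\{s,1-s\}$. Any two points $\eta(s')$ with $|s'-s|\le\delta/2$ and $\|\eta(s')\|\le R$ are at distance at most $2A$.*

The point $y_0=s\,\pi x_W$ is interior to $\pi B$. For $v\in M(y_0)$, put $x^\pm=\xi(y_0\pm v)$. The midpoint of $x^+$ and $x^-$ lies in $sx_W+U\subseteq W$, and

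$$g(x^+)+g(x^-)\le2h(s)+\gamma\le\gamma.$$

Thus $(x^+-x^-)/2\in T$, and this vector projects to $v$. We have shown $M(y_0)\subseteq\pi T$.

Moreover, $h(s+\delta)\le h(s)$ and $h(s-\delta)\le0\le h(s)+\gamma$. Hence $\delta\,\pi x_W\in M(y_0)$, and Claim 2 follows from Proposition 3.7.

Now divide $[0,1]$ at the points $2^{-i}$ and $1-2^{-i}$ for $1\le i\le\nu$. There are two end intervals of length $2^{-\nu}\le1/L$, and $2(\nu-1)$ inner intervals. Claim 2, applied at its midpoint, covers each inner interval.

Let $s^*$ be the largest number in $[0,1]$ such that $\|\eta(s)\|\le R$ on $[0,s^*]$. Within $[0,s^*]$, the displacement of $\eta$ is at most 1 on each end interval and at most $2A$ on each inner interval. Therefore

$$\|\eta(s^*)-x_U\|\le4A(\nu-1)+2\le D.$$

The hypothesis $\|x_U\|+D<R$ gives $\|\eta(s^*)\|<R$. By continuity $s^*=1$, and so $\|x_W-x_U\|\le D$. ∎
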